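\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Lower Bounds for Setting Tight Big-M Coefficients in Transmission Expansion Planning Beyond Expansion Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Disjunctive models of transmission expansion planning need big-$M$ bounds on the angle differences between buses that the existing grid does not connect. The tightest demand-independent bound is the longest shortest-path connection (LSPC), which Jabbari-Marand and Escobedo compute efficiently when trees of new buses are tied to a connected grid. This paper determines how far exact computation can be extended. Contract each existing component to a node, and let $k$ be the treewidth of the result, so that $k=1$ for expansion trees. For fixed $k$ and a network of size $N$, the bound follows from the existing-grid distances by a circuit of $O(N^{k+1})$ minimum, maximum and addition operations. We prove unconditionally that, for every $k\ge5$, no such circuit achieves a smaller exponent. Under the Strong Exponential Time Hypothesis, no algorithm of any kind achieves an exponent below $k-1$ for $k\ge3$. In terms of the treewidth $\tau$ of the uncontracted network, the exponent is $\tau/2+O(1)$ in both senses. By contrast, the longest path problem, which LSPC was introduced to avoid, takes linear time for fixed $\tau$. These lower bounds hold even when every bus has at most three lines and every existing component has a single cycle.
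\end{abstract}

\section{Introduction}\label{sec1}

Transmission expansion planning (TEP) selects the candidate lines that allow a grid to serve future demand at least cost \cite{garver}. Under the DC approximation, it is usually solved as a mixed-integer linear program in which a big-$M$ constraint switches off the voltage law on each unbuilt line \cite{villasana}. The coefficient must bound the angle difference across that line, and any excess weakens the linear relaxation.

When existing lines connect the two buses, a shortest path supplies the bound. When they do not, the traditional choice is to solve a longest path problem (LPP) \cite{binato}, which is NP-hard and often too conservative. Jabbari-Marand and Escobedo \cite{source} use the longest shortest-path connection (LSPC) instead. This is the largest value that the distance between the buses can take over all plans that connect them. They compute it in polynomial time when trees of new buses are tied to a connected grid, and they attribute the difficulty of the general case to meshed subnetworks of new buses. Since the LPP takes linear time on networks of bounded treewidth, one may hope that LSPC extends to all such networks at a similar cost.

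This paper shows that it does not, and it determines the cost. We call the components of the existing grid \emph{islands}. Let $k$ be the treewidth of the network with its islands contracted, and let $\tau$ be the treewidth of the network itself. Table~\ref{tab} gives the exponent of the network size $N$ in the cost of computing the bound exactly for one bus pair. The second row is unconditional. It applies to circuits of minimum, maximum and addition operations, a class that contains the formulas of \cite{source} and our own algorithm. The third row applies to all algorithms and assumes the Strong Exponential Time Hypothesis (SETH).

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
 & Contracted treewidth $k$ & Network treewidth $\tau$\\
\midrule
Upper bound (Theorem~\ref{thm:upper}) & $k+1$ & $\lceil\tau/2\rceil+1$\\
Lower bound for circuits (Theorem~\ref{thm:circuit}) & $k+1$ \ ($k\ge5$) & $\lceil\tau/2\rceil$ \ ($\tau\ge31$)\\
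Lower bound under SETH (Theorem~\ref{thm:seth}) & $k-1$ \ ($k\ge3$) & $\lceil\tau/2\rceil-2$ \ ($\tau\ge31$)\\
\bottomrule
\end{tabular}
\caption{Exponents of $N$ for fixed width. Lower bounds hold up to an arbitrary $\varepsilon>0$.}\label{tab}
\end{table}

Thus, on networks of bounded treewidth, the tight bound is harder to compute than the loose bound it replaces. The obstacle lies in the existing grid. Our hard networks have no isolated new buses, have maximum degree three, and have one cycle per island. If every island is a tree, a near-linear number of operations suffices for each fixed $k$.

Section~\ref{sec2} defines the problem and reviews related work. Section~\ref{sec3} states the upper bounds and explains the role of the islands. Section~\ref{sec4} proves the lower bounds, and Section~\ref{sec5} lists the cases that remain open.

\section{Modeling framework and background}\label{sec2}

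\subsection{Notation overview}

\begin{tabular}{ll}
$G=(\mathcal B,\Omega^0\cup\Omega^1)$ & Connected network with existing lines $\Omega^0$ and candidate lines $\Omega^1$\\
$G^0=(\mathcal B,\Omega^0)$ & Existing grid\\
$N$ & Number of buses plus number of lines\\
$w_{uv}>0$ & Weight of line $(u,v)$, equal to capacity times reactance\\
$d^0(u,v)$ & Weighted distance in $G^0$\\
$d_S(u,v)$ & Weighted distance in $(\mathcal B,\Omega^0\cup S)$, for a plan $S\subseteq\Omega^1$
\end{tabular}

\medskip
An \emph{island} is a component of $G^0$, so a new bus is an island by itself. The \emph{island graph} is the simple graph in which two islands are adjacent if a candidate line joins them. Its treewidth is the \emph{island treewidth} of $G$. We use the standard facts on tree decompositions in \cite{cygan}. Unless stated otherwise, widths are fixed and hidden constants may depend on them. Arithmetic on weights has unit cost.

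\subsection{The disjunctive constraints and their tightest bound}

Let $y_{ij}$ indicate that candidate line $(i,j)$ is built, and let $x_{ij}$, $\overline P_{ij}$ and $P_{ij}$ be its reactance, capacity and flow. The disjunctive model imposes
\[
|P_{ij}|\le \overline P_{ij}\,y_{ij},\qquad |x_{ij}P_{ij}-(\theta_i-\theta_j)|\le\overline\theta_{ij}(1-y_{ij}),
\]
where $\overline\theta_{ij}$ is the big-$M$ coefficient. Following \cite{skolfield,source}, we consider angle bounds for arbitrary bus pairs $[i,j]$. Every line in service satisfies $|\theta_u-\theta_v|\le w_{uv}$. Hence every plan that connects the pair satisfies $|\theta_i-\theta_j|\le L_{ij}$, where
\begin{equation}\label{eq:L}
L_{ij}:=\max\{d_S(i,j): S\subseteq\Omega^1,\ d_S(i,j)<\infty\}.
\end{equation}
No smaller bound holds for all injections, because the angles $\theta_v=d_S(i,v)$ respect every line limit in the component of $i$. The value $L_{ij}$ is the one that the LSPC algorithm is designed to find.

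\begin{definition}
A \emph{connection} from $i$ to $j$ is a sequence of distinct islands, the first containing $i$ and the last containing $j$, with one candidate line chosen between each two consecutive islands. These choices, together with $i$ and $j$, give each island an entry bus and an exit bus. The \emph{weight} of the connection is the weight of its candidate lines plus the sum of $d^0(\text{entry},\text{exit})$ over its islands.
\end{definition}

\begin{lemma}\label{lem:conn}
$L_{ij}$ is the maximum weight of a connection from $i$ to $j$.
\end{lemma}
\begin{proof}
If $S$ consists of the candidate lines of a connection, each of them is a bridge, so $d_S(i,j)$ equals the weight of the connection. Conversely, any plan $S$ that connects the pair contains the lines of some connection. That connection is a walk of lines in service, so its weight is at least $d_S(i,j)$.
\end{proof}

\subsection{Review of related approaches}

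Binato et al.\ \cite{binato} introduced the shortest-path and longest-path bounds, and Skolfield et al.\ \cite{skolfield} used them in path-based valid inequalities. Neumann and Brown \cite{neumann} treat the joining of several existing islands, with bounds that are not in general minimal. Fattahi et al.\ \cite{fattahi} prove that the best demand-dependent coefficient in transmission switching is NP-hard to approximate within any constant factor. The closest work is \cite{source}. Its expansion trees are tied to a connected grid at their roots, so their island graph is a tree. Its Phase~I takes $O(N\log N)$ time per pair when bus degrees are bounded.

A connection is a path that collects a reward depending on each pair of consecutive edges. The nearest complexity results concern paths with forbidden transitions. These can be found in polynomial time for fixed treewidth \cite{kante}. Bellitto et al.\ \cite{bellitto} show that the problem is W[1]-hard in the treewidth $k$ and exclude time $f(k)N^{o(k/\log k)}$ under the Exponential Time Hypothesis (ETH). In our problem no transition can be forbidden, and the rewards must be distances in a sparse grid that counts toward both $N$ and $\tau$.

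Several tools are borrowed. The upper bound combines the usual dynamic program for paths \cite{cygan} with bucket elimination \cite{dechter}. Carrying groups of variables along parallel wires is the pattern of Lokshtanov et al.\ \cite{lms}. Splitting a clique into three groups goes back to Ne\v set\v ril and Poljak \cite{np}, and Bringmann et al.\ \cite{bringmann} use such groups to keep a reduction small. Tropical circuits as a model of dynamic programming, and their relation to monotone Boolean circuits, are developed in \cite{jerrum,jukna}.

\section{Importance of the island structure}\label{sec3}

Once the distances $d^0$ are known, Phase~I of \cite{source} takes a maximum of sums, and Phase~II takes a minimum of sums. The following model covers both formulas and allows unlimited preprocessing of the existing grid.

\begin{definition}
Fix a network, the weights of its existing lines, and a pair $[i,j]$. A \emph{circuit} for $L_{ij}$ is a fixed sequence of gates. Each gate is the weight of a candidate line, an arbitrary real constant, or the minimum, maximum or sum of two earlier gates. The last gate must equal $L_{ij}$ for all positive candidate-line weights. The \emph{size} of the circuit is its number of operations.
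\end{definition}

\begin{theorem}\label{thm:upper}
Fix $k,\tau\ge1$. The bound $L_{ij}$ has a circuit of size
\begin{enumerate}[label=(\alph*),nosep]
\item $O(N^{k+1})$ if the island treewidth is at most $k$;
\item $O(N^{\lceil\tau/2\rceil+1})$ if $G$ has treewidth at most $\tau$;
\item $O(N\log^{k+1}N)$ if the island treewidth is at most $k$ and every island is a tree.
\end{enumerate}
In cases (a) and (b), $L_{ij}$ can be computed in the stated time plus $O(N^2\log N)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

The LPP is the case in which every line is treated as a candidate. All islands are then single buses, and the same proof gives $O(N)$ operations for fixed $\tau$.

For $k=1$, Theorem~\ref{thm:upper} gives time $O(N^2\log N)$ without any assumption on the degrees. This is essentially optimal under SETH. That hypothesis states that for every $\varepsilon>0$ there is a $d$ such that satisfiability of $d$-CNF formulas with $n$ variables cannot be decided in time $O(2^{(1-\varepsilon)n})$ \cite{ip}.

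\begin{proposition}\label{prop:one}
Under SETH, for no $\varepsilon>0$ can $L_{ij}$ be computed in time $O(N^{2-\varepsilon})$, even if $i$ and $j$ are the only new buses, the remaining buses form one island, and all weights are one.
\end{proposition}
\begin{proof}
Under SETH, the diameter of a connected unweighted graph with $m$ edges cannot be computed in time $O(m^{2-\varepsilon})$ \cite{rv}. Take such a graph as the existing grid, and tie both $i$ and $j$ to each of its buses. By Lemma~\ref{lem:conn}, $L_{ij}$ is the diameter plus two.
\end{proof}

The near-linear running time of \cite{source} therefore depends on its degree assumption. For larger widths, bounded degrees no longer help. The reason is that an island with one cycle can carry information from its entry to its exit.

\begin{definition}
A \emph{ring with $D\ge2$ positions} is an island formed by a cycle $a_0,\dots,a_{D-1},b_0,\dots,b_{D-1}$ and one pendant line at each bus of the cycle. All its lines have weight one. The pendant neighbors $\hat a_x$ of $a_x$ and $\hat b_x$ of $b_x$ are the \emph{terminals at position $x$}, on \emph{side $a$} and \emph{side $b$} respectively.
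\end{definition}

\begin{example}\label{ex:ring}
In a ring with $D$ positions,
\[
d^0(\hat a_x,\hat b_y)=D+2-|x-y|,
\]
and two terminals on the same side are at distance at most $D+1$. A connection between terminals thus gains at most $D+2$ from the ring. It gains exactly $D+2$ only if it enters and leaves at the same position, on opposite sides. A connection that is as long as possible in every ring of a chain carries one of $D$ values along that chain.
\end{example}

\section{Lower bounds for the longest shortest-path connection}\label{sec4}

A connection can follow several chains of rings in turn. Because it visits each island only once, two chains can exchange a bit by competing for a pair of rings. We first turn this observation into a general construction and then apply it twice.

\subsection{Networks that execute programs}

A \emph{register} holds a state $x\in\{0,\dots,D-1\}$, where $D=2^\ell$ and $\ell\ge1$. We write $x_p$ for the bit of $x$ with value $2^p$.

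\begin{definition}
A \emph{program} is a list of instructions of two kinds.
\begin{enumerate}[label=\roman*.,nosep]
\item An \emph{update} specifies a register, a bit $p$, a nonempty set $E$ of pairs $(x,x')$ that agree outside bit $p$, and rewards $c(x,x')\ge0$. The register must move from its state $x$ to some $x'$ with $(x,x')\in E$, and it earns $c(x,x')$.
\item A \emph{comparison} specifies distinct registers $A,B$ and bits $p,p'$. It changes no state, and it can be passed only if bit $p$ of $A$ equals bit $p'$ of $B$.
\end{enumerate}
An execution is \emph{accepting} if it passes every instruction and leaves every register in state $0$.
\end{definition}

Rewards are zero unless specified. To \emph{erase} a register is to set its bits to zero with $\ell$ updates.

\begin{definition}
A \emph{system} consists of a connected loopless multigraph $H$ that has an Euler trail, and a program at each vertex of $H$. That program has one register for each incident edge and updates each register at least once. A \emph{run} assigns to each edge a state, which is the initial state of both of its registers, and chooses an accepting execution of every program. Its \emph{value} is the total reward earned.
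\end{definition}

\begin{lemma}\label{lem:sim}
Consider a system with $t$ instructions in which $H$ has $q$ edges and maximum degree $\Delta$. Let $\delta>0$ be so small that $\delta$ times the sum of all rewards listed in the system is less than one. In time $O(tD)$ one can construct a network of size $O(tD)$, a pair $[i,j]$ and an integer $L^*$ with the following properties.
\begin{enumerate}[label=(\alph*),nosep]
\item Every island is a ring, and every bus has at most three lines. Each candidate line has weight $1$ or $1+\delta c(x,x')$ for one listed reward. Nothing else depends on $\delta$ or on the rewards.
\item If the system has a run, then $L_{ij}=L^*+\delta W$, where $W$ is the maximum value of a run. Otherwise $L_{ij}<L^*$.
\item The island treewidth is at most $\max\{q-1,\Delta+1\}$.
\item The treewidth of the network is at most $\max\{2q-1,2\Delta+3,31\}$.
\end{enumerate}
\end{lemma}

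\begin{proof}
\textbf{Construction.} Rings have $D$ positions and candidate lines have weight one unless stated otherwise. Create a \emph{central ring} for each edge of $H$. Give one of its sides to each of the two registers of that edge, as the \emph{current side} of the register. Then process the instructions of each program in order.

For an update, create a new ring. For each $(x,x')\in E$, add a candidate line of weight $1+\delta c(x,x')$ from position $x$ of the current side to the terminal $\hat a_{x'}$ of the new ring. Side $b$ of the new ring becomes current.

For a comparison, create two \emph{switch rings} $J_0,J_1$ with $2D$ positions each, and new rings $A'$ and $B'$. For all states $x$ and $y$, add the candidate lines
\begin{align*}
&\text{position $x$ of the current side of $A$}\ \text{---}\ \hat a_{2x}\text{ of }J_{x_p}, &&\hat b_{2x}\text{ of }J_{x_p}\ \text{---}\ \hat a_x\text{ of }A',\\
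&\text{position $y$ of the current side of $B$}\ \text{---}\ \hat a_{2y+1}\text{ of }J_{1-y_{p'}}, &&\hat b_{2y+1}\text{ of }J_{1-y_{p'}}\ \text{---}\ \hat a_y\text{ of }B'.
\end{align*}
The $b$ sides of $A'$ and $B'$ become the current sides of $A$ and $B$.

At the end, call position $0$ of the current side of a register its \emph{final terminal}. Fix an Euler trail of $H$. Whenever the trail passes from edge $e$ to edge $e'$ at a vertex, add a \emph{closing line} between the final terminals of the registers of $e$ and $e'$ at that vertex. Two final terminals remain, one at each end of the trail. These are $i$ and $j$.

Candidate lines meet only terminals, and each terminal meets at most two of them. This proves (a), and the size bound is immediate.

\smallskip
\textbf{Proof of (b).} Let $R$ be the number of rings, and let $D_I$ be the number of positions of ring $I$. Set
\[
L^*=R-1+\sum_I(D_I+2).
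\]
Call a connection \emph{perfect} if it visits every ring, entering and leaving it at the same position on opposite sides. If the terms in $\delta$ are ignored, Example~\ref{ex:ring} shows that a perfect connection weighs $L^*$ and that any other weighs at most $L^*-1$. By the choice of $\delta$, every imperfect connection has weight below $L^*$. It therefore suffices to match perfect connections of weight $L^*+\delta V$ with runs of value $V$.

Take a perfect connection. It selects one position in each ring and uses each side exactly once, at that position. Let the positions selected in the central rings be the initial states, and follow each program.

At an update, the only candidate lines on the current side are those created by that update. The connection uses one of them. So the positions selected in the old and new rings form a pair $(x,x')\in E$, and the line contributes $\delta c(x,x')$ beyond its unit weight.

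At a comparison, let $x$ and $y$ be the positions selected on the two current sides. Each of these terminals has a single candidate line. Hence the position selected in $J_{x_p}$ is $2x$, and the position selected in $J_{1-y_{p'}}$ is $2y+1$. These positions differ, so the two rings differ, and therefore $x_p=y_{p'}$. The lines on the $b$ sides of the switch rings then force positions $x$ in $A'$ and $y$ in $B'$.

The last side of a register can be used only at position $0$. The selected positions thus describe a run, whose value accounts for all the terms in $\delta$.

Conversely, a run traces for each register a path of rings from its central ring to its final terminal. At every comparison, the two registers take different switch rings. So these paths cover all the rings and meet only in the central rings, where the two registers of an edge use opposite sides at the same position. The closing lines join the paths, in the order of the Euler trail, into a perfect connection with the required weight.

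\smallskip
\textbf{Proof of (c).} Start with a bag containing the $q$ central rings. For each vertex of $H$, attach a path of bags that begins with the central rings of its at most $\Delta$ registers. At an update, add the new ring and then remove the old one. At a comparison, add $J_0,J_1$, remove the two old rings, add $A',B'$, and remove $J_0,J_1$. The last bag covers the closing lines at that vertex. This is a tree decomposition of the island graph, and every bag on the attached paths has at most $\Delta+2$ rings.

Part (d) is proved in Appendix~\ref{appB}.
\end{proof}

\subsection{An unconditional bound for circuits}

We use the following theorem of Alon and Boppana \cite{ab}. For fixed $h\ge3$, every circuit of two-input AND and OR gates that decides from the edge indicators whether an $n$-vertex graph has a clique on $h$ vertices has size $\Omega(n^h/\log^h n)$.

Three programs that pairwise share registers can search for such a clique, although none of them sees all of it.

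\begin{lemma}\label{lem:clique}
Let $q\ge6$, $r\ge1$ and $h=qr$, and let $n\ge2$ be a power of two. There is a system with $q$ edges, $\Delta\le q-2$, $D=n^{r+1}$ and $O(h^2\log n)$ instructions that has the following property. Let $g$ be the adjacency matrix of any graph on $n$ vertices. When each reward is set to zero or to a prescribed entry of $g$, the system has a run and its maximum value is
\[
W(g)=\max_{v_1,\dots,v_h}\ \sum_{\alpha<\beta}g_{v_\alpha v_\beta}.
\]
In particular, $W(g)\ge\binom h2$ if and only if the graph has a clique on $h$ vertices.
\end{lemma}

\begin{proof}
Let $H$ have three vertices and $q$ edges, with at least two edges between each pair of vertices. Then $\Delta\le q-2$. At most two vertices have odd degree, so $H$ has an Euler trail. Moreover, any two edges share an endpoint.

A state consists of $r$ data fields and one scratch field, each of $\log_2 n$ bits. The data fields of the $q$ initial states name the vertices $v_1,\dots,v_h$. For each $\alpha<\beta$, choose a vertex of $H$ whose registers hold both $v_\alpha$ and $v_\beta$, and extend its program as follows.

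If one register holds both, add an update that leaves the state unchanged and pays $g_{v_\alpha v_\beta}$. Otherwise, let $A$ hold $v_\alpha$ and let $B$ hold $v_\beta$. Add $\log_2n$ updates that allow $A$ to overwrite its scratch field arbitrarily. Add $\log_2n$ comparisons that force this field to equal the field $v_\beta$ of $B$. Then add an update of $A$ that leaves its state unchanged and pays $g_{v_\alpha u}$, where $u$ is the content of its scratch field.

Every program ends by erasing its registers. Each choice of $v_1,\dots,v_h$ extends to a run, and every run has value $\sum_{\alpha<\beta}g_{v_\alpha v_\beta}$. The last claim holds because the diagonal of $g$ is zero.
\end{proof}

\begin{theorem}\label{thm:circuit}
Let $\varepsilon>0$. There are arbitrarily large networks, with maximum degree three and with rings as their islands, each containing a pair $[i,j]$ for which
\begin{enumerate}[label=(\alph*),nosep]
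\item the island treewidth is at most $k$ and every circuit for $L_{ij}$ has size at least $N^{k+1-\varepsilon}$, for any given $k\ge5$; or, respectively,
\item the treewidth is at most $\tau$ and every circuit for $L_{ij}$ has size at least $N^{\lceil\tau/2\rceil-\varepsilon}$, for any given $\tau\ge31$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $q=k+1$ in case (a) and $q=\lceil\tau/2\rceil$ in case (b). We may assume $\varepsilon<1$. Fix $r$ with $\varepsilon(r+1)>q$, and apply Lemma~\ref{lem:sim} to the system of Lemma~\ref{lem:clique}. Since $\Delta\le q-2$, the island treewidth is at most $q-1$ and the treewidth is at most $\max\{2q-1,31\}$, as required. The size is $N=O(n^{r+1}\log n)$.

Consider a circuit of size $s$ for $L_{ij}$, and give it the candidate-line weights of Lemma~\ref{lem:sim}. Each input is then $1$ or $1+\delta g_{uv}$. We claim that, for all sufficiently small $\delta>0$ and all graphs $g$, each gate has value
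\[
\kappa+\delta\,\phi(g),
\]
where $\kappa$ is a constant of the gate and $\phi(g)$ is a nonnegative integer independent of $\delta$. We prove this by induction on the gates.
\begin{itemize}[nosep]
\item For an input or a constant, $\phi$ is $g_{uv}$ or $0$.
\item For a sum, $\phi=\phi_1+\phi_2$.
\item For a minimum or maximum with $\kappa_1=\kappa_2$, $\phi$ is the minimum or maximum of $\phi_1$ and $\phi_2$.
\item For a minimum or maximum with $\kappa_1\ne\kappa_2$, the constants decide the outcome for all of the finitely many $g$ once $\delta$ is small. So $\phi$ is a fixed one of $\phi_1,\phi_2$.
\end{itemize}
By Lemma~\ref{lem:sim}(b), the last gate has $\phi=W$.

Put $C=\binom h2$. For each gate, compute the Boolean values $[\phi\ge z]$ for $z=0,\dots,C$. A minimum becomes an AND, a maximum becomes an OR, and a sum becomes
\[
[\phi_1+\phi_2\ge z]=\bigvee_{z'=0}^{z}\big([\phi_1\ge z']\wedge[\phi_2\ge z-z']\big).
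\]
After Boolean constants are eliminated, this is a circuit of $O(C^2s)$ AND and OR gates for $[W(g)\ge C]$. That function detects cliques on $h=qr$ vertices, so the theorem of Alon and Boppana gives $s=\Omega(n^{qr}/\log^{qr}n)$. Since $(r+1)(q-\varepsilon)<qr$, we obtain $s\ge N^{q-\varepsilon}$ for all large $n$.
\end{proof}

Theorems~\ref{thm:upper}(a) and~\ref{thm:circuit}(a) show that the circuit exponent is exactly $k+1$ for every $k\ge5$. Theorem~\ref{thm:upper}(c) shows that the one cycle in each hard island cannot be dispensed with.

The hard pair can also be made the two ends of a candidate line, so that $L_{ij}$ is an actual coefficient of the model. Adding the unit-weight line $(i,j)$ creates only one new connection, of weight one. It raises each width by at most one in general, and it preserves the bounds of Lemma~\ref{lem:sim} when the Euler trail is closed. The trail in Lemma~\ref{lem:clique} is closed for edge multiplicities $(2,2,q-4)$ with $q$ even, and for $(3,3,q-6)$ with $q\ge9$ odd. Hence Theorem~\ref{thm:circuit} holds for adjacent buses, except possibly when $k=6$.

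\subsection{Bounds for arbitrary algorithms}

The same construction rules out large gains from any other kind of algorithm, under standard hypotheses.

\begin{theorem}\label{thm:seth}
Assume SETH and let $\varepsilon>0$. Consider networks with unit weights, maximum degree three, and rings as their islands. No algorithm computes $L_{ij}$ on them
\begin{enumerate}[label=(\alph*),nosep]
\item in time $O(N^{k-1-\varepsilon})$ when the island treewidth is at most $k$, for any fixed $k\ge3$;
\item in time $O(N^{\lceil\tau/2\rceil-2-\varepsilon})$ when the treewidth is at most $\tau$, for any fixed $\tau\ge31$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $q=k-1$ in case (a) and $q=\lceil\tau/2\rceil-2$ in case (b), so that $q\ge2$. Let $H$ consist of two vertices joined by $q$ edges. Then $\Delta=q$, and Lemma~\ref{lem:sim} gives the required widths.

Given a $d$-CNF formula with $n$ variables, divide the variables into $q$ groups of size at most $\lceil n/q\rceil$. The state of the $u$th edge consists of an assignment to group $u$ and one flag bit. The first program has registers $A_1,\dots,A_q$ and performs the following steps for each clause.
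\begin{enumerate}[label=\roman*.,nosep]
\item Set the flag of $A_1$ to indicate whether its assignment satisfies the clause.
\item For $u=2,\dots,q$: allow $A_u$ to overwrite its flag, compare that flag with the flag of $A_{u-1}$, and then set it to one if the assignment of $A_u$ satisfies the clause.
\item Apply to $A_q$ an update whose pairs are $(x,x)$ for the states $x$ with flag one.
\end{enumerate}
These steps can be passed exactly when some group satisfies the clause. The first program ends by erasing its registers, and the second program only erases its registers. So a run exists if and only if the formula is satisfiable.

All rewards are zero, so all weights are one. By Lemma~\ref{lem:sim}, $L_{ij}=L^*$ if and only if the formula is satisfiable. The network has size $2^{n/q}n^{O(d)}$ and can be built within the same time bound. We may assume $\varepsilon<1$. An algorithm running in time $O(N^{q-\varepsilon})$ would then decide $d$-CNF satisfiability in time $2^{(1-\varepsilon/q)n}n^{O(d)}$ for every $d$, contradicting SETH.
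\end{proof}

Weaker hypotheses still exclude a running time whose exponent is independent of the width.

\begin{corollary}
On the networks of Theorem~\ref{thm:seth}, computing $L_{ij}$ is W[1]-hard with the treewidth $\tau$ as parameter. Under ETH, it cannot be done in time $f(\tau)N^{o(\tau)}$ for any computable $f$.
\end{corollary}
\begin{proof}
Take a graph with at least one edge, padded with isolated vertices so that $n$ is a power of two. Use the system of Lemma~\ref{lem:clique} with $r=1$ and $q=h\ge6$. In each paying update, keep only the pairs whose reward is one, and then set all rewards to zero. A run now exists exactly when the graph has a clique on $h$ vertices. The resulting network has unit weights, size $O(h^2n^2\log n)$ and treewidth $O(h)$. Detecting such a clique is W[1]-hard, and under ETH it cannot be done in time $f(h)n^{o(h)}$ \cite{cygan}.
\end{proof}

\section{Conclusion}\label{sec5}

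Exact computation of the longest shortest-path connection extends from expansion trees to every fixed island treewidth $k$, but the exponent grows with $k$. For circuits of minimum, maximum and addition operations it is exactly $k+1$ when $k\ge5$. Under SETH, arbitrary algorithms can lower that exponent by at most two. Networks of small treewidth and degree three already have this behavior, although their longest paths can be found in linear time.

We have not determined the circuit exponent for $k\le4$ or closed the remaining gaps in Table~\ref{tab}. The lower bounds concern the exact value of $L_{ij}$ and do not rule out faster approximation. The best ratio achievable in time $f(k)N^{O(1)}$ is a natural next question.

\section*{Data availability}
No data were used in this work.

\appendix
\section{Proof of Theorem~\ref{thm:upper}}\label{appA}

Delete the candidate lines that have both ends in one island, since no connection uses them. Attach new buses $i'$ to $i$ and $j'$ to $j$ by candidate lines of weight zero. This does not increase the width bounds. For fixed width, a tree decomposition can be found in linear time \cite{bodlaender}. All distances $d^0$ can be found in time $O(N^2\log N)$.

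\paragraph{Labels.}
Give each island $I$ a finite set $\Lambda_I$ of labels, and constants $\alpha(v,\lambda),\beta(\lambda,u)\in\mathbb R\cup\{-\infty\}$ such that
\begin{equation}\label{eq:labels}
d^0(v,u)=\max_{\lambda\in\Lambda_I}\{\alpha(v,\lambda)+\beta(\lambda,u)\}\qquad\text{for all }v,u\in I.
\end{equation}
One choice is always available, which we call \emph{exit labels}. Take $\Lambda_I=I$ and $\alpha(v,\lambda)=d^0(v,\lambda)$, and let $\beta(\lambda,u)$ be $0$ if $\lambda=u$ and $-\infty$ otherwise.

Given labels $\lambda_I$ and $\lambda_J$, a line oriented from $u\in I$ to $v\in J$ has \emph{value} $\beta(\lambda_I,u)+w_{uv}+\alpha(v,\lambda_J)$. By Lemma~\ref{lem:conn} and \eqref{eq:labels}, $L_{ij}$ is the maximum total value of a labeled directed path of distinct islands from $i'$ to $j'$.

\paragraph{Tables.}
For a set $F$ of candidate lines, let $\partial F$ be the set of islands that meet both a line of $F$ and a candidate line outside $F$. A \emph{fragment} of $F$ is a set of oriented lines of $F$ forming island-disjoint directed paths whose ends lie in $\partial F\cup\{i',j'\}$, together with labels on the islands visited. Its \emph{pattern} records which islands of $\partial F\cup\{i',j'\}$ are visited, and the first and last island of each path.

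The \emph{table} of $F$ stores the maximum value of a fragment for each pattern and each labeling of its ends. The table of all candidate lines contains $L_{ij}$. Whether an entry is $-\infty$ does not depend on the candidate-line weights, so such entries are omitted from the circuit.

Let $F_1$ and $F_2$ be disjoint. A fragment of $F_1\cup F_2$ restricts to a fragment of each set. Conversely, the union of two fragments is a fragment exactly when the following hold:
\begin{itemize}[nosep]
\item each island visited by both is last in one and first in the other, with the same label;
\item no cycle is formed;
\item the remaining ends lie in $\partial(F_1\cup F_2)\cup\{i',j'\}$.
\end{itemize}
An island visited by both lies in $\partial F_1\cap\partial F_2$. So these conditions, and the pattern of the union, depend only on the two patterns and the end labels. Values add. Hence, when the boundaries have bounded size, two tables can be \emph{merged} with
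\begin{equation}\label{eq:merge}
O\Big(\prod_{I\in\partial F_1\cup\partial F_2}|\Lambda_I|\Big)
\end{equation}
additions and maxima.

\paragraph{Parts (a) and (c).}
Choose a chordal supergraph of the island graph and an ordering in which the later neighbors $X_I$ of each island $I$ form a clique of size at most $k$. We eliminate the islands in this order and maintain a partition of the candidate lines into sets with known tables. The sets have distinct \emph{scopes}. The scope of a set is a clique of uneliminated islands that contains every uneliminated island meeting the set. All lines at an eliminated island lie in one set, so each scope contains the boundary of its set.

Initially there is one set for each adjacent pair $I,J$, with scope $\{I,J\}$. Its nonempty fragments are single lines. With exit labels, all these tables take $O(N^2)$ operations, because each oriented line has only one usable label at its tail.

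To eliminate $I$, merge the sets whose scopes contain $I$. There are at most $2^k$ of them, and their scopes lie in $X_I\cup\{I\}$. Give the result the scope $X_I$, and merge it with the set that already has this scope, if there is one. The invariants are preserved, and one set remains at the end.

Let $\Lambda=\max_J|\Lambda_J|$. By \eqref{eq:merge}, eliminating $I$ costs $O(|\Lambda_I|\Lambda^k)$. With exit labels, these costs sum to $O(N^{k+1})$, which proves (a).

Every weighted tree with at most $N$ vertices embeds isometrically in $\ell_\infty^{O(\log N)}$ \cite{llr}. For each coordinate $\varphi$ and each sign, take a label with $\alpha(v,\lambda)=\mp\varphi(v)$ and $\beta(\lambda,u)=\pm\varphi(u)$. Then \eqref{eq:labels} holds with $\Lambda=O(\log N)$. The initial tables cost $O(N\Lambda^2)$ and the eliminations cost $O(N\Lambda^{k+1})$, which proves (c).

\paragraph{Part (b).}
Use exit labels and a nice tree decomposition of $G$ with $O(N)$ nodes, in which each line is introduced exactly once \cite{cygan}. For a node $\nu$, let $Z_\nu$ be its bag and let $V_\nu$ be the union of the bags in its subtree. Put $U_\nu=V_\nu\setminus Z_\nu$, and let $F_\nu$ be the set of candidate lines introduced in the subtree.

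Lines of $F_\nu$ have their ends in $V_\nu$, and the other candidate lines avoid $U_\nu$. Since islands are connected, every island in $\partial F_\nu$ meets $Z_\nu$. Call such an island $I$ \emph{narrow} if it meets $Z_\nu$ in a single bus $z$. In that case
\begin{equation}\label{eq:cut}
d^0(u,v)=d^0(u,z)+d^0(z,v)\qquad\text{for }u\in I\cap V_\nu,\ v\in I\setminus U_\nu.
\end{equation}
At most $\lfloor(\tau+1)/2\rfloor=\lceil\tau/2\rceil$ boundary islands are not narrow. We show that a narrow island needs only the label $z$.

Suppose that $I$ is the first island of a path in a fragment, with exit bus $u$. We allow it to carry any label $\lambda\in I\cap V_\nu$ such that
\[
d^0(v,u)=d^0(v,\lambda)+d^0(\lambda,u)\qquad\text{for all }v\in I\setminus U_\nu,
\]
provided that $d^0(\lambda,u)$ is included in the stored value. The label $u$ qualifies, and a qualifying label remains so at every ancestor of $\nu$. A line that later enters $I$ does so at a bus $v\notin U_\nu$ and contributes $d^0(v,\lambda)$, so the total is correct. When $I$ becomes narrow, we add $d^0(z,\lambda)$ to each entry, change its label to $z$, and keep the largest of the entries that now coincide. By \eqref{eq:cut}, the label $z$ qualifies.

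Suppose instead that $I$ is the last island of a path. Its label will be matched with the tail of a later line or with a label from a disjoint subtree. Neither lies in $U_\nu$, so only labels in $I\setminus U_\nu$ are needed. If $I$ is narrow, \eqref{eq:cut} shows that the entry for such a label $\lambda$ equals the entry for $z$ plus $d^0(z,\lambda)$. We therefore store only the entry for $z$, and regenerate the others if $I$ ceases to be narrow.

Forgetting a bus requires at most one such compression, and introducing a bus requires at most one regeneration. Introducing a candidate line or joining two subtrees requires one merge, in which every narrow island has the single label $z$. Each node thus costs $O(N^{\lceil\tau/2\rceil})$ operations, which proves (b). \qed

\section{Proof of Lemma~\ref{lem:sim}(d)}\label{appB}

Call $a_0$ and $b_0$ the \emph{poles} of a ring. Assign every other bus of the ring to side $a$ or side $b$ according to its name. The two sides are joined only through the poles. In the decomposition from Lemma~\ref{lem:sim}(c), replace each ring by its two poles. The bags then have at most $\max\{2q,2\Delta+4\}$ buses.

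Group the sides into \emph{gadgets}. These are the two sides joined by an update, the four sides joined by the lines entering the switch rings of a comparison, the four sides joined by the lines leaving them, and the two sides joined by a closing line. The sides containing $i$ and $j$ are gadgets by themselves, or form one gadget if a closed trail is completed by the line $(i,j)$. Different gadgets are disjoint and nonadjacent. Outside itself, a gadget is adjacent only to the at most eight poles of its rings, and these lie together in one bag.

It suffices to give each gadget a tree decomposition with bags of at most $24$ buses. We can then add its poles to every bag and attach it to the main decomposition, which creates bags of at most $32$ buses.

Partition a gadget into classes indexed by the states $x$. Class $x$ contains the buses at position $x$ of ordinary rings and at positions $2x$ and $2x+1$ of switch rings. In a gadget that does not come from an update, each class has at most $12$ buses, and lines join only equal or consecutive classes. Bags made of two consecutive classes therefore suffice.

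In an update of bit $p$, each class has at most four buses. The graph on the classes is contained in the path $0,1,\dots,D-1$ together with the edges $\{x,x+2^p\}$ for $x_p=0$. Each block of $2^{p+1}$ consecutive classes, starting at a multiple of $2^{p+1}$, is a ladder plus at most one edge. Consecutive blocks are joined by a single edge. This graph has treewidth at most three, so bags of $16$ buses suffice. \qed

\end{document}
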